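\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{\bf Smoothed Lower Bounds for Short-Step Lagrangian Methods in Nonconvex Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random perturbation of a smooth program restores the linear independence constraint qualification almost surely. We show that it need not give Lagrangian-based first-order methods fast convergence or moderate multipliers. For every fixed degree $p$ and large $N$, we construct problems with one equality constraint over a box whose dimension, diameter and derivative bounds are polynomial in $N$. The objective and the constraint are perturbed by polynomials of degree $p$ and small inverse-polynomial size, drawn from any prescribed distribution. With probability at least $1-1/N$, for short projected gradient steps from a feasible point on a fixed facet: (i) on one problem, single-loop methods with geometrically decaying or small dual steps need $2^{N/4}$ iterations to reach accuracy $2^{-N}$; (ii) on another, double-loop penalty and augmented Lagrangian methods reach accuracy $2^{-N/2}$ only with exponentially large multipliers or penalties. The proof makes the iterates measure the perturbation and cancel it.
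\end{abstract}

\section{Introduction}

We study problems of the form
\begin{equation}\label{eq:op}
\min_{x}\ f(x)\quad\text{s.\,t.}\quad c(x)=0,\quad x\in X,\qquad\text{where } f=f_0+q_f,\quad c=c_0+q_c,
\end{equation}
with one scalar constraint. The setting is as follows.
\begin{enumerate}[label=A\arabic*.,itemsep=0pt]
\item $X\subset\mathbb R^n$ is a box.
\item $f_0$ and $c_0$ are $C^\infty$, and their derivatives of orders $0$ to $3$ are bounded by $L$ on $X$.
\item $q_f$ and $q_c$ are random polynomials of degree at most $p$, with $|q_f|,|q_c|\le\sigma$ on $X$.
\end{enumerate}
A pair $(x,\lambda)$ is \emph{$\varepsilon$-KKT} if $|c(x)|\le\varepsilon$ and
\[
\mathcal R(x,\lambda):=\operatorname{dist}\big(-\nabla f(x)-\lambda\nabla c(x),\,\mathcal N_X(x)\big)\le\varepsilon .
\]

Kim \cite{kim} sought a simple Lagrangian-based method that reaches KKT points with bounded dual iterates, without assuming the linear independence constraint qualification (LICQ). The convergence theorem stated there is not valid (Remark \ref{rem:kim}). Recent guarantees depend on a regularity constant: uniform LICQ in \cite{liu}, and a Polyak--{\L}ojasiewicz inequality for the constraint violation in \cite{kanzow,zuo}.

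The usual defense of such assumptions is genericity. Spingarn and Rockafellar \cite{sr} showed that almost every perturbation of a smooth program satisfies LICQ and has nondegenerate local minimizers; see also \cite{bhp}. Genericity is used to justify LICQ in applications \cite{hauswirth} and to restore it inside algorithms \cite{tang}. It is a qualitative statement, and the general quantitative Sard theorem \cite{yomdin} loses a factor exponential in the dimension. One may still hope that the few points an algorithm actually visits are well conditioned. In the language of Spielman and Teng \cite{st}: after a perturbation, are the multipliers bounded by a polynomial in $n$, $L$, $\operatorname{diam}X$ and $1/\sigma$? Is the number of iterations polynomial in these quantities and $\log(1/\varepsilon)$?

Polynomial smoothed bounds hold for the shadow-vertex simplex method \cite{st} and for local max-cut on complete graphs \cite{abpw}. Cortild and Cartis \cite{cc} obtain bounds logarithmic in the accuracy for convex problems under Wishart perturbations. The hardness of gradient descent \cite{fghs} and its slow escape from saddle points \cite{du} concern unperturbed functions. The closest negative result we know is discrete: the superpolynomial smoothed complexity of 3-FLIP \cite{ms}.

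\medskip\noindent\textbf{Our Contributions.}
We answer both questions negatively for the short-step methods of Section \ref{sec:methods}, for every fixed degree $p$. Our instances have $n$, $L$, $\operatorname{diam}X$ and $1/\sigma$ polynomial in $N$, and the methods start at any feasible point of a fixed facet. Each of the following holds with probability at least $1-1/N$.
\begin{itemize}[itemsep=0pt]
\item Single-loop methods, including that of \cite{kim}, need $2^{N/4}$ iterations to reach accuracy $2^{-N}$, and follow a path of length at least $2^{N/9}$. This happens although the constraint is uniformly regular (Theorem \ref{thm:time}).
\item Double-loop methods need multipliers of order $\varepsilon^{-1/2}$ at every accuracy down to $2^{-N/2}$, unless their penalty parameters sum to more than $2^{N/4}$ (Theorem \ref{thm:mult}).
\end{itemize}
Gradient iterations are known to be able to simulate computations; see, e.g., \cite{crw}. We use a computation to measure the perturbation to exponential accuracy and subtract it. The difficulty is that the perturbation couples all variables, so recording one digit of a measurement changes the quantity being measured. Lemma \ref{lem:learn} resolves this self-reference.

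\medskip\noindent\textbf{Organization.}
Section \ref{sec:methods} defines the methods. Section \ref{sec:alg} gives the calibration algorithm. Section \ref{sec:analysis} builds it into \eqref{eq:op} and proves the lower bounds.

\medskip\noindent\textbf{Notation.}
We fix $p\ge1$ and $r\in(0,1)$, and take $N$ sufficiently large. A quantity is \emph{polynomial} if it is at most $N^C$. Here $C$, like all implied constants, depends only on $p$ and $r$. We write $\mathrm P_X$ for the projection onto $X$ and $\mathcal N_X$ for its normal cone. For a polynomial function $P$, $\|P\|_1$ is the sum of the absolute values of its coefficients. On the unit cube, $|P|\le\|P\|_1$ and
\[
|P(y)-P(y')|\le(\deg P)\,\|P\|_1\,\|y-y'\|_\infty .
\]
Fixing some variables in $[0,1]$ does not increase $\|P\|_1$. For fixed degree, each coefficient is $O(\sup|P|)$, as one sees by restricting to the variables of its monomial.

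\section{Lagrangian-Based Methods}\label{sec:methods}

The \emph{single-loop method} has parameters $\rho\ge1$ and $\eta>0$, starts with $\mu_0=0$, and iterates
\begin{equation}\label{eq:it}
\begin{aligned}
\lambda_k&=\mu_k+\rho c(x_k),\\
x_{k+1}&=\mathrm P_X\big[x_k-\eta^{-1}(\nabla f(x_k)+\lambda_k\nabla c(x_k))\big],\\
\mu_{k+1}&=\mu_k+\omega_k(\lambda_k-\mu_k).
\end{aligned}
\end{equation}
The weights may be chosen adaptively, subject to
\begin{equation}\label{eq:weights}
0\le\omega_k\le\min\{1,\ r^k+\rho/\eta\}.
\end{equation}
The method of \cite{kim} has $\omega_k=\delta_0r^k/(1+|\lambda_k-\mu_k|^2)$ with $\delta_0\le1$. Gradient descent--ascent on the augmented Lagrangian with equal steps has $\omega_k=1/(\rho\eta)$.

A \emph{double-loop method} solves subproblems $j=0,1,\dots$ with parameters $\mu^j$ and $\rho^j>0$, where $\mu^0=0$ and $\rho^0=\rho$. Each subproblem starts at the previous iterate and runs \eqref{eq:it} with $\omega_k=0$, at least until $\mathcal R\le1/4$. The first uses the step $\eta^{-1}$, and later ones may use any positive steps. The next $\mu^{j+1}$ is any number between $0$ and the last $\lambda_k$. This covers the quadratic penalty method and the classical and safeguarded augmented Lagrangian methods, with projected gradient subsolvers.

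\begin{remark}\label{rem:kim}
Lemma 1 of \cite{kim} gives $|\mu_k|\le1/(2(1-r))$ when $\mu_0=0$. At a feasible limit point, $\lambda=\mu$. For $\min\{\frac12(x-a)^2:x=0\}$ the unique multiplier is $a$, so no limit point is a KKT pair if $a>1/(2(1-r))$. This contradicts \cite[Theorem 2]{kim}, whose proof relies on an unproved inequality in Remark 1 there.
\end{remark}

\section{Calibration Algorithm}\label{sec:alg}

We first work with an abstract machine. It has a clock $s\in[0,1]$ and finitely many registers with values in $[0,1]$. One register is called $\lambda$, and all polynomial functions in this section have degree at most one in $\lambda$.

Let $G$ be a multiple of $4$. Every register has a \emph{nominal value} in $\Gamma=\{0,1/G,\dots,1\}$. A program has $G$ instructions, and the $i$th is executed while $s\in[(i-1)/G,i/G]$. The \emph{cell} of an instruction is the set of points of the unit cube at which
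\begin{itemize}[itemsep=0pt]
\item $s$ lies in this interval;
\item registers with nominal value $0$ or $1$ have exactly that value;
\item all other registers are within $1/G$ of their nominal values.
\end{itemize}

There are three instructions. \textsc{Wait} does nothing. \textsc{Set} assigns to one register a nominal value that is a function of the other nominal values. \textsc{Test} examines one of two unknown \emph{signals} $\Phi$, which are functions on the cube. It has a tolerance $\Delta>0$ and a polynomial threshold $\theta$, whose coefficients are functions of the nominal values. The test is \emph{legal} if $\Phi-\theta$ varies by at most $\Delta$ on the cell. A legal test writes one of two prescribed values into a register:
\begin{equation}\label{eq:test}
\text{the first only if }\Phi-\theta\ge0,\qquad\text{the second only if }\Phi-\theta\le\kappa\Delta,
\end{equation}
in each case on the whole cell. Here $\kappa\ge1$ is a parameter of the machine.

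Suppose that $|a|\le b$ and that $|\Phi-\theta-a|\le\Delta$ on all cells visited. Then $2N$ bisection steps on $[-b,b]$, with tolerance $2\Delta$, are legal and determine $a$ with error at most
\begin{equation}\label{eq:bis}
4^{-N}b+3\kappa\Delta .
\end{equation}

\begin{lemma}\label{lem:learn}
Fix $0\le D\le p$. Let $\mathcal P\ni\lambda$ be a set of registers, called probes, and let $I\subset[0,1]$ be an interval. Suppose that $|\mathcal P|$, $1/|I|$ and $\kappa$ are polynomial. There are a workspace $\mathcal W$ and a polynomial $K$ such that, whenever $G\ge K$ and $0<B\le4^N\delta$, some program running during $I$ has the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $|\mathcal W|$ and the number of tests have polynomial bounds that depend only on $D$, $|\mathcal P|$ and $N$.
\item Probes receive only prescribed values in $[1/4,3/4]$, and their nominal values are never read. All tolerances lie in $[\delta,K(B+\delta)]$. Whatever the registers contain, all thresholds and outputs have degree at most $D$ and norm at most $K(B+\delta)$.
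\item Let the registers outside $\mathcal P\cup\mathcal W$ be fixed at $0$ or $1$. Suppose that each signal is uniformly within $\delta$ of a polynomial $P$ of degree at most $D$ with $\|P\|_1\le B$. Then all tests are legal. The workspace ends with a $0$--$1$ vector $w^*$ that encodes, for each signal, a polynomial $\hat P$ in $s$ and the probes with
\[
\|\hat P-P(\cdot,w^*)\|_1\le K\delta .
\]
\end{enumerate}
\end{lemma}

The point of (iii) is that $\hat P$ describes the signal \emph{after} $\hat P$ has been written down. The program is Algorithm \ref{alg}. For $D\ge1$ its workspace consists of a \emph{pool} and a \emph{log}. We write $y$ for the clock, the probes and the pool together. Each measurement is made for both signals.

\begin{algorithm}[ht]
\caption{$\textsc{Calibrate}(D,\mathcal P,\delta)$ for the signal $\Phi$}\label{alg}
\begin{algorithmic}[1]
\STATE Set the workspace to $0$ and the probes to $1/2$. Let $Q=0$.
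\STATE If $D=0$, bisect on $[-B,B]$ with digits in $\{0,1\}$ and return the result.
\FOR{$i=0,\dots,2N-1$}
\FOR{each monomial $y^a$ of degree $D$}
\STATE Clear the pool. Choose disjoint subsets $\mathcal S,\mathcal W'$ of it that avoid the variables of $y^a$.
\STATE Let $\mathcal P'$ consist of $\mathcal P$, $\mathcal S$ and the registers in $y^a$.
\STATE\label{l:call} Obtain $P'$ from $\textsc{Calibrate}(D-1,\mathcal P',2e_i)$ for $\Phi-Q$, with workspace $\mathcal W'$.
\STATE\label{l:meas} Clear $\mathcal S$. Estimate the divided difference of order $a$ of $\Phi-Q-P'$ by one bisection per node, storing the digits in $\mathcal S$ with the values $\{0,1/G\}$.
\STATE Copy these digits into unused log registers, with the values $\{0,1\}$.
\ENDFOR
\STATE Add each estimate of this round, times its monomial, to $Q$.
\ENDFOR
\STATE Clear the pool. Obtain $P'$ from $\textsc{Calibrate}(D-1,\mathcal P,2e_{2N})$ for $\Phi-Q$, with workspace in the pool.
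\STATE Return $Q+P'$, with the pool fixed at its final content.
\end{algorithmic}
\end{algorithm}

\begin{proof}
We use induction on $D$. For $D=0$, the error in \eqref{eq:bis} is at most $(1+3\kappa)\delta$. Now let $D\ge1$.

\emph{Sizes and schedule.} A tensor-product divided difference of order $a$ has $\prod_l(a_l+1)\le2^D$ nodes, so $|\mathcal S|=2^{D+2}N$ suffices. By induction this determines a sufficient size for $\mathcal W'$. A pool of $|\mathcal S|+|\mathcal W'|+D$ registers is then enough. This determines the number $m$ of monomials, the size of the log and the number of tests, which proves (i). The polynomial $Q$ is a function of the log and needs no further storage. A test of $\Phi-Q$ against $\theta$ is a test of $\Phi$ against $Q+\theta$.

Give each pass of the inner loop, the initialization and the final call an interval of the same inverse-polynomial length $\tau\le1$. The recursive call runs within the first half of its interval. Let $K'\ge1$ be the constant of the recursive calls.

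In line \ref{l:meas}, the nodes for a register lie in $\Gamma\cap[1/4,3/4]$, and the nodes for the clock lie in the second half of the interval. In both cases we space them at least $\tau/(4D)$ apart. Probes in $\mathcal P$ that are absent from $y^a$ are set to $1/2$. The instructions belonging to one clock node are executed consecutively at that time. Hence every cell used for a node lies within distance $h$ of that node, taken with $\mathcal S=0$, where $hG$ is polynomial and independent of $G$.

The absolute values of the weights in the divided difference sum to at most $(8D/\tau)^D$. Put
\[
Z=m(8D/\tau)^D,\qquad e_i=2^{-i}B+6Z\kappa\delta .
\]

\emph{Each round halves the error.} Let $P_D$ be the sum of the terms of $P$ of degree $D$ in $y$. These terms contain no log variable, so writing to the log does not change $P_D$. We show that $E=P_D-Q$ satisfies $\|E\|_1\le e_i$ at the start of round $i$. This holds for $i=0$.

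For any fixed log, $P-P_D$ has degree at most $D-1$ and norm at most $B$. The signal $\Phi-Q$ is within $\delta+e_i\le2e_i$ of it, so the induction hypothesis applies in line \ref{l:call}. After that call, all registers outside $\mathcal P'$ are fixed at $0$ or $1$. As a polynomial in $s$ and $\mathcal P'$,
\[
R=P-Q-P'=E+(P-P_D-P')
\]
satisfies $\|R\|_1\le3K'e_i$. Since $\deg R\le D$, its divided difference of order $a$ is its coefficient of $y^a$. This equals the coefficient of $y^a$ in $E$.

During the bisection for a node, $\Phi-Q-P'$ is within $\Delta=\delta+3DK'e_ih$ of the value of $R$ at the node. The tests are therefore legal. Applying \eqref{eq:bis} with $b=3K'e_i$ and summing over nodes and monomials, we find that the new error has norm at most
\[
Z\big[3\kappa\delta+3K'e_i(4^{-N}+3\kappa Dh)\big]\le3Z\kappa\delta+e_i/2=e_{i+1}.
\]
The inequality holds once $G$ exceeds a polynomial bound, because $Z$, $K'$ and $\kappa$ do not depend on $G$.

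\emph{Output.} We have $e_{2N}\le(1+6Z\kappa)\delta$. The final call leaves an error of norm at most $3K'e_{2N}$, which proves (iii). Every string of digits represents a number in its bisection interval, and all these intervals are bounded by a polynomial multiple of $B+\delta$. Together with the induction hypothesis, this gives the bounds in (ii). The assertions about probes hold by construction.
\end{proof}

\section{Lower-Bound Analysis}\label{sec:analysis}

We now choose $f_0$ and $c_0$ so that \eqref{eq:it} executes Algorithm \ref{alg}. Let
\[
x=(t,z_0,z_1,z_2,w)\in X=[0,T]\times[0,1]^{n-1},\qquad T=GW,\qquad s=t/T .
\]
Each instruction occupies a \emph{slot} of length $W$ in $t$. The workspace is $w$. The probes are $z_0,z_1,z_2$ and the multiplier $\lambda$. We call $z_1,z_2$ and the coordinates of $w$ \emph{stored}. An \emph{admissible start} is a point of $X$ with $t=0$ and $c(x)=0$.

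The signals are
\begin{equation}\label{eq:signals}
\Phi_j=\partial_{z_j}q_f+\lambda\,\partial_{z_j}q_c\quad(j=1,2),\qquad
\Phi_0=\Phi_1+\tfrac B4\,(q_c-\lambda/\rho).
\end{equation}
Theorem \ref{thm:time} uses $\Phi_1$ and $\Phi_2$. Theorem \ref{thm:mult} uses $\Phi_0$ and $\Phi_1$, with $\mu_k\equiv0$.

The program waits until $s=1/4$ and then sets each stored coordinate to $0$. It runs Algorithm \ref{alg} during $I=[1/2,3/4]$ with $D=p$ and $\delta=4^{-N}B$. Each theorem specifies what happens afterwards.

Let $J$ bound the number of tests, and put $\kappa=4NJ$. This is not circular, by Lemma \ref{lem:learn}(i). After $K$, we choose
\begin{equation}\label{eq:order}
G,\quad 1/B,\quad A,\quad W,\quad 1/\sigma,\quad\text{and a lower bound on }\eta/\rho,
\end{equation}
in this order. Each is polynomial and sufficiently large compared with the earlier ones. In particular, the signals have norm at most $B$.

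Define
\begin{equation}\label{eq:data}
f_0=-t+U-\ell(t)\,u,\qquad c_0=u+V,\qquad u=A\,(z_0-\zeta(t)).
\end{equation}
The smooth functions $\ell,\zeta:[0,T]\to[1/4,3/4]$ start at $1/2$ and equal the nominal values of $\lambda$ and $z_0$. They change only during \textsc{Set} instructions for these two probes, with slope $O(1/W)$. It remains to define $U$ and $V$.

Let $\varrho=1/(4G)$. Choose a smooth function $\psi$, with derivatives up to order three polynomial in $G$, such that
\[
\psi'=1\text{ on }[0,\varrho],\qquad\psi'=-1\text{ on }[1-\varrho,1],\qquad
\psi'(y)=(y-\gamma)/\varrho\ \text{ for }|y-\gamma|\le\varrho,
\]
the last for every $\gamma\in\Gamma\setminus\{0,1\}$.

A function $\varphi$ of some nominal values is extended smoothly as $\sum_\gamma\varphi(\gamma)\prod_l\chi(x_l-\gamma_l)$. Here $\chi$ is a bump function equal to $1$ on $[-\varrho,\varrho]$ and supported in $(-2\varrho,2\varrho)$. Constants are extended as constants. The supports are disjoint, so the derivative bounds are polynomial. The gradient vanishes when every argument is within $\varrho$ of $\Gamma$.

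In each slot, $(U,V)$ runs through a list of at most eight pairs. It rests at each pair for a length at least $W/20$ and moves to the next by a smooth convex combination. Every list begins and ends with the \emph{idle} pair $(\sum_l\psi(x_l),0)$, where the sum is over stored coordinates.
\begin{itemize}
\item To \textsc{Set} a stored coordinate $x_l$ to $\varphi$, replace $\psi(x_l)$ by $(x_l-\varphi)^2/(2\varrho)$, and then return to idle.
\item To \textsc{Test} $\Phi_j$, use $z_j$ as a sensor, or $z_1$ if $j=0$. Let $\xi$ be the sensor minus its prescribed nominal value. Each test has its own fixed offset $\iota\in\{0,\dots,NJ-1\}$. Write $\theta+4\iota\Delta$, restricted to $\xi=0$, as $\theta^0+\lambda\theta^1$. Use $V=-\xi\theta^1$, and replace the sensor's $\psi$-term by
\[
\tfrac b2\,\xi^2-\xi\theta^0-\mathbf 1_{\{j=0\}}\tfrac B4\,\xi u ,
\]
first with $b=1$ and then with $b=-1$. Return to idle. Then \textsc{Set} the destination register from the sensor, and \textsc{Set} the sensor back to its previous nominal value.
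\end{itemize}
Apart from the term $B\xi u/4$, the functions $U,V,W\partial_tU,W\partial_tV$ and the gradients of $U,V$ are bounded on $X$ by a polynomial $M$ that does not depend on $A$ or $W$. The same is true of the final pairs used in the theorems. The bound $L$ in A2 is polynomial.

The first lemma shows that the clock, the multiplier and $z_0$ follow the program.

\begin{lemma}\label{lem:track}
Run \eqref{eq:it} with \eqref{eq:weights} from an admissible start. As long as the data have the form \eqref{eq:data},
\[
|\lambda_k|\le\Lambda:=4e^{2/(1-r)},\qquad -2\le\partial_t(f+\lambda_kc)(x_k)\le-\tfrac12 .
\]
Moreover, $|\lambda_k-\ell(t_k)|\le1/G$ and $|z_0-\zeta(t_k)|\le1/G$ once $s\ge1/4$.
\end{lemma}

\begin{proof}
Let $\nu=\rho A^2/\eta\le1$, $\ell_k=\ell(t_k)$ and $M_k=\max\{4,|\lambda_0|,\dots,|\lambda_k|\}$. Then $M_0=4$. Suppose that $M_k\le\Lambda$. By the dual update, $|\mu_k|\le M_k$, so $|c(x_k)|\le2\Lambda$ and $|u|\le2\Lambda+M+1$. By the choice of $A$, this gives the bound on $z_0-\zeta$. In particular, the projection does not act on $z_0$.

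The gradient of $f+\lambda_kc$ has $t$-component $-1+o(1)$, $z_0$-component $A(\lambda_k-\ell_k)+O(AB+M)$, and other components $O(M)$. The gradient of $c$ has $z_0$-component $A+O(M)$ and other components $O(M)$. By Taylor's theorem and \eqref{eq:order},
\[
c(x_{k+1})-c(x_k)=-\frac{A^2}{\eta}\,(\lambda_k-\ell_k+d_k),\qquad|d_k|\le\frac1{8G}.
\]
Now $\lambda_{k+1}-\lambda_k=\omega_k(\lambda_k-\mu_k)+\rho\,(c(x_{k+1})-c(x_k))$ and $\omega_k\le r^k+\nu/A^2$. Hence
\[
|\lambda_{k+1}-(1-\nu)\lambda_k-\nu\ell_k|\le\frac{\nu}{4G}+2r^kM_k .
\]
It follows that $M_{k+1}\le(1+2r^k)M_k$, so $M_k\le\Lambda$ for all $k$ by induction.

Since $|\ell_{k+1}-\ell_k|\le\nu/(4G)$, the same recursion gives
\[
|\lambda_k-\ell_k|\le\frac1{2G}+O\big(e^{-\nu k/2}+r^{k/2}\big).
\]
When $s\ge1/4$ we have $k\ge\nu k\ge k/\eta\ge T/8$, and the last term is below $1/(2G)$.
\end{proof}

Call a test \emph{decisive} if $\Phi-\theta-4\iota\Delta$ is at least $\Delta$ on its whole cell, or at most $-\Delta$ on its whole cell. We give the first answer in the former case and the second answer in the latter. Both comply with \eqref{eq:test}.

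\begin{lemma}\label{lem:sim}
For every distribution as in A3, the offsets can be chosen so that all tests are decisive with probability at least $1-1/N$. The choice depends on $\rho$ only if $\Phi_0$ is used. On this event, \eqref{eq:it} executes the program from every admissible start: after initialization, at the end of each instruction, the stored coordinates with nominal value $0$ or $1$ have exactly that value, and the others are within $\varrho/2$ of their nominal values.
\end{lemma}

\begin{proof}
\emph{Offsets.} Fix the perturbation and draw the offsets independently and uniformly. If all earlier tests were decisive, the current test is legal by Lemma \ref{lem:learn}. The range of $\Phi-\theta$ on its cell then lies in an interval of length $\Delta$ that does not depend on the current offset. At most one multiple of $4\Delta$ is within $\Delta$ of this interval. So each test fails with conditional probability at most $1/(NJ)$. A union bound and averaging over the perturbation give the required fixed offsets.

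\emph{Holding.} Each resting pair lasts at least $\eta W/50$ iterations, by Lemma \ref{lem:track}. Consider a stored coordinate that carries its $\psi$-term, while the registers being read are within $\varrho$ of their nominal values. All other contributions to its partial derivative are $O(\kappa KB)$ plus a polynomial multiple of $\sigma$. They total at most $1/8$.

Near an interior $\gamma\in\Gamma$, one step therefore gives
\begin{equation}\label{eq:well}
|x_l^+-\gamma|\le\Big(1-\frac1{\eta\varrho}\Big)|x_l-\gamma|+\frac1{8\eta}.
\end{equation}
So the coordinate stays within $\varrho$ of $\gamma$, and comes within $\varrho/2$ in $O(\eta)$ steps. Within $\varrho$ of $0$ or $1$, it reaches that bound in $O(\eta)$ steps and remains there.

\emph{Setting.} While $x_l$ carries the term $(x_l-\varphi)^2/(2\varrho)$, inequality \eqref{eq:well} holds on all of $[0,1]$ with $\gamma=\varphi$. Thus $x_l$ comes within $\varrho$ of $\varphi$. During the return to idle, the restoring force on this neighborhood is at least $|x_l-\varphi|/\varrho$, so $x_l$ stays in it. The initial assignments read no register, and so they work from any start.

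\emph{Testing.} When $\Phi_0$ is used, $\mu_k=0$ gives $-u=q_c+V-\lambda_k/\rho$. Consequently, for each of the signals \eqref{eq:signals}, from the beginning of the rest at $b=1$ to the end of the rest at $b=-1$,
\[
\partial_\xi(f+\lambda_kc)(x_k)=(b+\beta_k)\,\xi_k+\phi_k,\qquad|\beta_k|\le\tfrac12 .
\]
Here $\phi_k$ is $\Phi-\theta-4\iota\Delta$ evaluated at $(x_k,\lambda_k)$ with $\xi$ replaced by $0$. This point belongs to the cell of the test, by Lemma \ref{lem:track} and the holding estimate.

Suppose that the test has the first answer, so that $\phi_k\ge\delta$ throughout. While $b=1$ and $\xi_k>0$,
\[
\xi_{k+1}+2\delta\le\Big(1-\frac1{2\eta}\Big)(\xi_k+2\delta).
\]
Thus $\xi_k\le0$ after $O(\eta\log(1/\delta))=O(\eta N)$ steps. This sign persists as $b$ decreases. While $b=-1$, the quantity $2\delta-\xi_k$ grows by a factor at least $1+1/(2\eta)$ per step, until the sensor reaches $0$. This again takes $O(\eta N)$ steps. Both durations are less than $\eta W/50$.

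At the bound, $-\xi\ge1/4$ and $\psi'=1$, so the sensor stays at $0$ during the return to idle. For the second answer it reaches $1$, by symmetry. The two remaining \textsc{Set} operations complete the test.
\end{proof}

\begin{remark}
The offsets deal with a familiar obstacle: a continuous system cannot make a discrete decision in bounded time for every input \cite{lamport}. No density is assumed for the perturbation. Gaussian coefficients with sufficiently small inverse-polynomial variance are covered by conditioning on A3.
\end{remark}

The workspace now describes the perturbation to exponential accuracy. Subtracting this description exposes the method to an essentially unperturbed problem of our choice.

\begin{theorem}\label{thm:time}
Fix $p\ge1$ and $r\in(0,1)$. There is $C$ such that, for every large $N$, there is a box $X=[0,T]\times[0,1]^{n-1}$ with $n,T\le N^C$ and the following property. For every distribution satisfying A3 with $\sigma=N^{-C}$, there are $f_0,c_0$ satisfying A2 with $L=N^C$ such that:
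\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For every perturbation, admissible starts exist, and on all of $X$,
\[
\operatorname{dist}\big(-c(x)\nabla c(x),\,\mathcal N_X(x)\big)\ge|c(x)| .
\]
\item With probability at least $1-1/N$, every run of \eqref{eq:it} from an admissible start, with $\rho\ge1$, $\eta\ge\rho N^C$ and weights \eqref{eq:weights}, satisfies
\[
\mathcal R(x_k,\lambda_k)>2^{-N}\quad\text{for all }k\le2^{N/4},\qquad
\sum_{k\ge0}\|x_{k+1}-x_k\|\ge2^{N/9}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write the outputs for $\Phi_1,\Phi_2$ as $\hat P_j=\hat a_j+\lambda\hat b_j$. Define
\[
\hat q_f=\int_0^1\sum_{j=1}^2z_j\,\hat a_j(s,z_0,\upsilon z_1,\upsilon z_2)\,d\upsilon ,
\]
and define $\hat q_c$ from the $\hat b_j$ in the same way. Their coefficients are functions of the workspace, extended as above. With exact outputs, these formulas would give $q_f$ and $q_c$ up to terms independent of $(z_1,z_2)$. By Lemma \ref{lem:learn}, at $w=w^*$ the $(z_1,z_2)$-gradients of $q_f-\hat q_f$ and $q_c-\hat q_c$ have norm at most $2^{-N}$.

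Let $\Omega=2^{N/8}$. Fix a smooth $\chi_0:[0,1]\to[0,1]$ that equals $0$ on $[0,0.6]$ and $1$ on $[0.7,1]$. Put
\[
h(z_1)=\tfrac12+\tfrac14\chi_0(z_1)\sin(\Omega z_1),\qquad
g=\Omega^{-4}\big[-z_1+400\,(z_2-h(z_1))^2\big].
\]
The derivatives of $g$ up to order three are at most $1$. Since $\partial_1g+h'\partial_2g=-\Omega^{-4}$,
\begin{equation}\label{eq:g}
\Omega^{-5}\le\|\nabla g\|\le O(\Omega^{-3}).
\end{equation}
After the calibration, set all probes to $1/2$. In the next slot, move from idle to
\[
U=\textstyle\sum_l\psi(w_l)+g-\hat q_f,\qquad V=-\hat q_c,
\]
and keep this pair up to $t=T$.

On all of $X$ we have $\partial_{z_0}c\ge A/2$. Also $c<0$ at $z_0=0$ and $c>0$ at $z_0=1$. This proves (i).

Now work on the event of Lemma \ref{lem:sim}. The workspace remains at $w^*$, and Lemma \ref{lem:track} applies forever. During the last transition, the $\psi$-terms pull $z_1,z_2$ toward $1/2$. The other forces are exponentially small or bounded by a polynomial multiple of $\sigma$, and they act for $O(\eta W)$ steps. Hence the transition ends with $|z_j-1/2|\le\varrho$, so that $\Omega^4g\le-0.4$. Up to this point, the $t$-component gives $\mathcal R\ge1/2$.

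From then on, $(z_1,z_2)$ takes projected gradient steps on $g$ with gradient error $O(2^{-N})=O(\Omega^{-8})$. By \eqref{eq:g}, each unprojected step decreases $g$ by at least $\Omega^{-10}/(4\eta)$. On the set $\Omega^4g\le-0.4$ we have
\[
z_1\ge0.4,\qquad|z_2-h(z_1)|\le1/20 .
\]
So no projection acts on these two coordinates while $z_1\le0.9$, and $z_1$ must eventually exceed $0.9$. Until then, $\mathcal R\ge\Omega^{-5}/2>2^{-N}$. Each step moves $z_1$ by $O(\Omega^{-3})$, so this takes more than $2^{N/4}$ steps.

On the way, $z_1$ passes within $O(\Omega^{-3})$ of every extremum of $\sin(\Omega z_1)$ in $[0.7,0.9]$. Between consecutive extrema, $z_2$ changes by at least $1/3$. The path therefore has length at least $\Omega/100\ge2^{N/9}$.
\end{proof}

\begin{remark}
Deleting $z_0$, $\lambda$ and the constraint from the construction proves (ii) for plain projected gradient descent on a box, started on the facet $t=0$ with $\eta\ge N^C$.
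\end{remark}

Finally we turn to the dual iterates. In the next theorem the method starts at a regular feasible point, and the size of the instance does not depend on the initial penalty.

\begin{theorem}\label{thm:mult}
Fix $p\ge1$. There is $C$ such that, for every large $N$, there is a box $X=[0,T]\times[0,1]^{n-1}$ with $n,T\le N^C$ and the following property. For every $\rho\in[1,2^{N/4}]$ and every distribution satisfying A3 with $\sigma=N^{-C}$, there are $f_0,c_0$ satisfying A2 with $L=N^C$ for which admissible starts exist and, with probability at least $1-1/N$, some edge $\mathcal E$ of $X$ has these properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item From every admissible start, every double-loop method with $\rho^0=\rho$ and $\eta\ge\rho N^C$ reaches $\mathcal E$ during its first subproblem. It stays there as long as the penalties used so far satisfy $\sum_j\rho^j\le2^{N/4}$.
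\item During this time, for every $\varepsilon\in[2^{-N/2},1/4]$, each $\varepsilon$-KKT iterate satisfies
\[
|\lambda_k|\ge\frac1{3\sqrt\varepsilon}.
\]
\item The edge contains a KKT point at which LICQ holds. Its multiplier is at least $2^{N/4}/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Calibrate $\Phi_0$ and $\Phi_1$, and work on the event of Lemma \ref{lem:sim}. Admissible starts exist as in Theorem \ref{thm:time}. Let
\[
\hat q_c(s,z_0)=\tfrac4B\,(\hat P_0-\hat P_1)\big|_{\lambda=z_1=z_2=0},\qquad
\mathcal F=\{x\in X:\ z_1=z_2=0,\ w=w^*\}.
\]
By \eqref{eq:signals} and Lemma \ref{lem:learn}, the restriction of $E=q_c-\hat q_c$ to $\mathcal F$ has norm at most $8K4^{-N}$. Hence $E$ and its first derivatives along $\mathcal F$ are at most $2^{-N}$ in absolute value.

After the calibration, set $z_1=z_2=0$ and $\ell=\zeta=1/2$. In the next slot, keep $U$ idle and move to
\[
V=\textstyle\sum_lx_l(1-x_l)-\hat q_c,
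\]
where the sum is over stored coordinates. Keep this pair up to $t=T$. At points of $\mathcal F$ from this slot on, the inward derivative of $f+\lambda c$ in each stored coordinate is positive. During the transition this holds because $\lambda_k$ is close to $1/2$. Afterwards it holds for every $\lambda\ge-1/4$, because both $f$ and $c$ have inward derivative $1+o(1)$.

Put $v=z_0-1/2$ and $a_0=2^{-N/4}$. In the last slot, replace the term $u=Av$ of $c_0$ by $AH$, where
\[
H=a(t)\,v+(1-a(t))\,v^2 .
\]
The function $a$ is smooth, nonincreasing, equal to $1$ near the start of the slot and equal to $a_0$ near $T$. On $\mathcal F$, in this slot,
\[
c=AH+E,\qquad\partial_vf=-A/2+o(1),\qquad\partial_tf=-1+o(1).
\]
Let $\mathcal E=\mathcal F\cap\{t=T\}$.

\emph{Reaching the edge.} On entering the last slot, $c=\lambda_k/\rho\ge1/(4\rho)>2^{-N}$, so $v>0$. With the other coordinates fixed, the update of $v$ is a nondecreasing function of $v$, by the bound on the step. At $v=0$ it increases $v$, because there $|\lambda|\le\rho2^{-N}$. Hence $v\ge0$ throughout the slot.

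It follows that $\partial_tH=a'(v-v^2)\le0$ and $-\rho2^{-N}\le\lambda_k\le\rho A$. So the iterates stay in $\mathcal F$, and $\partial_t(f+\lambda_kc)\le-1/2$. Together with Lemma \ref{lem:track}, this gives $\mathcal R\ge1/2$ whenever $t<T$. The first subproblem therefore continues until it reaches $\mathcal E$.

\emph{Staying on the edge.} On $\mathcal E$ we have $-2Aa_0^2\le c\le A$. As long as $\sum_j\rho^j\le2^{N/4}$, the update rule for $\mu^j$ gives
\[
-2A\,2^{-N/4}\le\lambda_k\le A\,2^{N/4}.
\]
For every $\lambda\in[-1/4,2^{N/2}]$, the gradient of $f+\lambda c$ holds the stored coordinates at their bounds. It also holds $t$ at $T$, since $|\partial_tc|\le2^{-N}$ on $\mathcal E$. This proves (i).

\emph{The multipliers.} Let $(x,\lambda)$ be $\varepsilon$-KKT with $x\in\mathcal E$. Then $|H|\le2\varepsilon/A$, so $v$ is interior, and
\[
(\partial_vH)^2=a_0^2+4(1-a_0)H\le(1+8/A)\,\varepsilon .
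\]
Thus $|\partial_vc|\le1.1A\sqrt\varepsilon$. Stationarity in $v$ requires $|\lambda|\,|\partial_vc|\ge A/2-1$. Since no iterate before $\mathcal E$ is $\varepsilon$-KKT, this proves (ii).

On $\mathcal E$, the function $c$ changes sign on $|v|\le a_0/8$, where $Aa_0/2\le\partial_vc\le2Aa_0$. LICQ holds at the root, because $v$ is free and $\partial_vc\ne0$. The multiplier $\lambda=-\partial_vf/\partial_vc$ lies in $(0,2^{N/2}]$, so the sign conditions for the bounds hold and the root is a KKT point. The estimate above with $\varepsilon=2^{-N/2}$ gives (iii).
\end{proof}

\section{Conclusions}

Generic regularity does not give polynomial bounds on the iteration count or the multipliers of short-step Lagrangian methods. For perturbations of any fixed degree and small inverse-polynomial size, the iterates themselves can undo the perturbation to exponential accuracy.

The bounds are exponential in $N$, hence in a fixed small power of the dimension. They concern the methods of Section \ref{sec:methods} and are not hardness results for all algorithms. They do not cover long primal steps, second-order steps, noise injected during the run, or single-loop dual steps larger than \eqref{eq:weights}. Theorem \ref{thm:mult} also needs $\mu$ to stay at $0$ during the first subproblem. Whether similar bounds hold when $f_0$ and $c_0$ are themselves quadratic is left open.

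\end{document}
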